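# Doubly Exponential Lower Bounds for Multi-Label Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin multi-label structured prediction (MLSP) returns every output of positive score. We ask how many outputs this rule must return in order to find $k$ correct ones, whatever the features, loss function or amount of data.

For outputs made of binary variables, we answer the question for the two classical model families with efficient MAP prediction: supermodular scores of any order, which include graph cuts, and scores of fixed treewidth. In the worst case, both must return $2^{2^{k-\Theta(\log k)}}$ outputs. The lower bound holds for any $k$ outputs whose Venn diagram has no empty region, even if the model is chosen with knowledge of them. A Potts chain gives the upper bound. In contrast, unrestricted pairwise models always manage with fewer than $2^k$ outputs. We also give worst-case bounds for dynamic programs and for models of any fixed order, tight up to constants in the exponent.

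## 1 Introduction

In parsing, segmentation and secondary structure prediction, one input often has several correct outputs. Lampert [1] introduced MLSP for this situation. It learns a score for single outputs and predicts all those that score above zero. Training is convex, it is efficient when $K$-best MAP prediction is, and its generalization bound is logarithmic in the number of possible outputs. However, that bound is relative to the training loss, and the cost of prediction depends on the size of the predicted set. Neither quantity is bounded in [1], which closes by asking for ways to make the predicted sets sparse.

In this paper we show that, for the standard tractable models, no change to training can make the predictions both sparse and complete. We define the relevant quantity in Section 2. Our main contribution, in Section 3, is a doubly exponential lower bound on it, with a matching leading term in the upper bound. As a concrete instance, there are 32 striped masks on a $256\times256$ image such that every supermodular score accepting them accepts at least $2^{247}$ masks. Sections 3.1 to 3.3 prove the main theorem, and Sections 3.4 and 3.5 treat dynamic programs and unrestricted models. We discuss earlier work in Section 4, draw consequences for MLSP in Section 5, and conclude in Section 6.

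## 2 Prediction by thresholding

MLSP predicts $\{y\in\mathcal Y:\langle w,\psi(x,y)\rangle>0\}$. We fix the input $x$, write $f(y)$ for the score, and set

$$G_f:=\{y\in\mathcal Y: f(y)>0\}. \tag{1}$$

We say that $f$ *accepts* the elements of $G_f$. Except in Section 3.4, outputs are labelings of a finite set $V$ of binary variables, which we identify with subsets of $V$. A bar denotes the complement in $V$, and logarithms are to base 2.

A score is *supermodular* if

$$f(A\cap B)+f(A\cup B)\ge f(A)+f(B)\qquad\text{for all }A,B\subseteq V,$$

that is, if the energy $-f$ is submodular. For a collection of finite-valued Boolean factor types that includes the unary ones, MAP prediction is NP-hard unless all of them are supermodular [2].

A score has *treewidth at most $\tau$* if $f(y)=\sum_u f_u(y\cap B_u)$. Here $u$ ranges over the nodes of a tree, each *bag* $B_u\subseteq V$ has at most $\tau+1$ elements, and the bags containing any given variable form a subtree.

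A *Potts chain* is a constant minus the cut function of a path with nonnegative edge weights. It is supermodular and has treewidth at most 1.

For a family $\mathcal F$ of scores, we study the *list size*

$$L_{\mathcal F}(k):=\sup_{V,\ |Y|\le k}\ \min\{|G_f| : f\in\mathcal F,\ Y\subseteq G_f\}. \tag{2}$$

The score, including its graph, is chosen after the correct set $Y$. Lower bounds on (2) therefore hold for every learning method whose scores lie in $\mathcal F$.

Given outputs $y_1,\dots,y_k$, the *pattern* of a variable $v$ is the vector in $\{0,1\}^k$ that records which of them contain $v$. The outputs are *independent* if all $2^k$ patterns occur. Every subfamily of an independent family is independent.

## 3 Bounds on the size of the predicted set

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge2$.*

*(a) If a supermodular score $f$ accepts $k$ independent outputs, then*

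$$\log|G_f|\ \ge\ c\,2^k/k^{17}.$$

*(b) If a score $f$ of treewidth at most $\tau$ accepts $k$ independent outputs, then*

$$\log|G_f|\ \ge\ 2^{\,k-4^{\tau+1}}/(6k).$$

*(c) Any $k$ outputs are accepted by a Potts chain $f$ with $\log|G_f|=O(2^k\log k/k)$.*

*Hence $\log\log L_{\mathcal F}(k)=k-\Theta(\log k)$ for the supermodular scores and for the scores of each fixed treewidth $\tau\ge1$.*

### 3.1 Supermodular scores

Throughout this section $f$ is supermodular. An *exchange* replaces two entries $A,B$ of a list of sets by $A\cap B$ and $A\cup B$. It never decreases the total score of the list.

**Lemma 2.** *Consider a list of $W$ sets with positive total score. Suppose that after some random sequence of exchanges, each entry equals any given set with probability at most $\varepsilon$. Then $|G_f|\ge 1/(W\varepsilon)$.*

*Proof.* The final list always has an entry in $G_f$. By the union bound, $1\le W|G_f|\varepsilon$. □

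The difficulty is that *every* entry has to become unpredictable. Exchanges tend to produce $\emptyset$ and $V$, and a single such entry may carry all of the positive score. We avoid this by arranging the entries in rows and columns that interact only where they cross.

**Rows and columns.** Let $V=\{0,1\}^{2d}\times U$, with $d\ge1$ and $U$ finite and nonempty, and put $q=2^d$. We call the first $2d$ coordinates *address bits*. A *block of order $j$* is a subset of $V$ obtained by fixing $j$ address bits.

A set $I$ of $d$ address bits defines *rows* $R_1,\dots,R_q$, the blocks that fix exactly the bits in $I$. It also defines *columns* $K_1,\dots,K_q$, the blocks that fix exactly the other $d$ bits. Each *cell* $R_a\cap K_b$ is a copy of $U$.

**Lemma 3.** *Suppose $f$ accepts the $4d$ blocks of order 1 and sets $X_1,\dots,X_n\subseteq V$, where $n\ge0$. Then for some $I$,*

$$\sum_{a=1}^q\Big[f(R_a)+\sum_{i=1}^n f(R_a\cap X_i)\Big]+\sum_{b=1}^q\Big[f(\bar K_b)+\sum_{i=1}^n f(\bar K_b\cup X_i)\Big]>0. \tag{3}$$

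*Proof.* For any sets $C,P,Q$, supermodularity applied to $C\cap P$ and $\bar C\cup Q$ gives

$$f(C\cap P\cap Q)+f(\bar C\cup P\cup Q)\ \ge\ f(C\cap P)+f(\bar C\cup Q). \tag{4}$$

Let $C_j$ be a uniformly random block of order $j$, and put $\alpha_j=\mathbb E[f(C_j)+f(\bar C_j)]$. By assumption $\alpha_1>0$. For $1\le j<d$, take $C=C_{j-1}$, and let $P,Q$ be uniformly random blocks of order 1 on two different bits that $C$ leaves free. Then $C\cap P$ and $C\cap\bar Q$ are uniform of order $j$, while $C\cap P\cap Q$ and $C\cap\bar P\cap\bar Q$ are uniform of order $j+1$. Taking expectations in (4) gives $\alpha_{j+1}\ge\alpha_j$. Hence $\alpha_1,\dots,\alpha_d>0$.

Next fix $X=X_i$ and put $\beta_j=\mathbb E[f(C_j\cap X)+f(\bar C_j\cup X)]$, so that $\beta_0=2f(X)>0$. For $1\le j\le d$, take $C=C_{j-1}$, and let $P$ be a uniformly random block of order 1 on a free bit. Apply (4) to $(C,P,X)$ and to $(C,X,P)$, add, and take expectations. This gives $2\beta_j\ge\alpha_j+\beta_{j-1}$. Hence $\beta_d>0$.

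If $I$ is uniformly random, then a random row and a random column are each distributed as $C_d$. So the left side of (3) has positive expectation. □

We call a subset of $R_a$ a *lower entry* of row $a$, and a superset of $\bar K_b$ an *upper entry* of column $b$. For such entries $A$ and $B$ we have $A\setminus B\subseteq R_a\cap K_b$. This gives the property on which the construction rests.

*Locality.* Replacing $A$ by $A\cap B$ and $B$ by $A\cup B$ changes both sets only inside the cell $R_a\cap K_b$. They remain a lower entry of row $a$ and an upper entry of column $b$.

A doubly exponential bound follows at once.

**Proposition 4.** *If a supermodular score on the subsets of $V=\{0,1\}^{2d}$ accepts the $4d$ blocks of order 1, then $\log|G_f|\ge 2^d-d-1$.*

*Proof.* Apply Lemma 3 with $|U|=1$ and $n=0$. The list $R_1,\dots,R_q,\bar K_1,\dots,\bar K_q$ has positive total score. Independently for each pair $(a,b)$, exchange the entries of row $a$ and column $b$ with probability $1/2$. This moves the single element of their cell from the lower entry to the upper one. Each entry ends up uniform over $2^q$ sets, and Lemma 2 gives $|G_f|\ge2^q/(2q)$. □

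For $d=8$ we identify $V$ with a $256\times256$ image. The blocks of order 1 are then 32 horizontal and vertical stripe patterns, which is the example from the introduction.

**Computing inside a cell.** Proposition 4 spends all $k=4d$ outputs on addresses and reaches the exponent $k/4$. To reach $k$, we spend only $O(\log k)$ outputs on addresses and use the others to compute random subsets of a large cell.

Let $n\ge2$ be even, and put

$$U=\Big\{z\in\{0,1\}^n:\sum_i z_i=n/2\Big\},\qquad U_i=\{z\in U:z_i=1\}.$$

A *circuit* starts from a list of *inputs*, each one of $\emptyset,U,U_1,\dots,U_n$. It performs a sequence of exchanges, its *gates*, and designates some entries of the final list as *results*. Its *size* is the total number of inputs, gates and results. The next lemma is a version of known constructions [3, 4, 5, 6].

**Lemma 5.** *For every $T\subseteq\{0,1\}^n$ there is a circuit of size at most $n^32^n$ whose $2^n$ results are the sets $T_u=\{z\in U:u\oplus z\in T\}$, for $u\in\{0,1\}^n$.*

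*Proof.* The set $U_i':=U\setminus U_i$ consists of the $z\in U$ that lie in at least $n/2$ of the sets $U_j$ with $j\ne i$. It is therefore produced by a sorting network on these $n-1$ inputs. Bubble sort uses $\binom{n-1}2$ gates.

Given entries $P,Q$ and new copies of $U_i,U_i'$, exchange $P$ with $U_i$ and $Q$ with $U_i'$. Then exchange the two intersections with each other, and the two unions with each other. Two of the four resulting sets are

$$(P\cap U_i)\cup(Q\cap U_i')\qquad\text{and}\qquad(P\cup U_i)\cap(Q\cup U_i')=(Q\cap U_i)\cup(P\cap U_i').$$

So four gates swap the parts of $P$ and $Q$ that lie in $U_i$.

Start with $P_u=U$ for $u\in T$ and $P_u=\emptyset$ otherwise. In round $i=1,\dots,n$, apply this swap to each of the $2^{n-1}$ pairs $P_u,P_{u\oplus e_i}$. By induction, after round $i$ we have $z\in P_u$ exactly when $u\oplus(z_1,\dots,z_i,0,\dots,0)\in T$. At the end $P_u=T_u$. The size is

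$$2\cdot2^n+n2^{n-1}\Big(n+4+\binom{n-1}2\Big)\le n^32^n.\qquad\square$$

**Lemma 6.** *Let $V=\{0,1\}^{2d}\times U$ with $q=2^d\ge4n^4$. If $f$ accepts the $4d$ blocks of order 1 and the $n$ sets $X_i=\{0,1\}^{2d}\times U_i$, then*

$$|G_f|\ \ge\ \frac{2^{|U|/2}}{2(n+1)q^22^n}.$$

*Proof.* Form a list with $q2^n$ copies of the set in each term of (3). It has positive total score and length $W=2(n+1)q^22^n$. We will only exchange lower entries with upper entries, so by locality we can treat each cell separately.

The *trace* of an entry in a cell is its intersection with that cell, viewed as a subset of $U$. In cell $(a,b)$ there are $2(n+1)$ kinds of entries that can act:

- the lower entries $R_a$ and $R_a\cap X_i$, with initial traces $U$ and $U_i$;
- the upper entries $\bar K_b$ and $\bar K_b\cup X_i$, with initial traces $\emptyset$ and $U_i$.

We call the copies of $R_a$ and $\bar K_b$ *blanks*.

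Split the copies of each kind into $q$ batches of size $2^n$. Assign to cell $(a,b)$ the $b$-th batch of each kind of row $a$, and the $a$-th batch of each kind of column $b$. Every entry of the list is now assigned to exactly one cell. We will randomize it there and use it as workspace in the other cells of its row or column. Each cell has $2(n+1)$ assigned batches and $(q-1)2^n$ workspace entries of each kind.

*Simulating a circuit.* Fix a cell, and call a workspace entry *fresh* if it has not yet been used in this cell. Each circuit input is the trace of a fresh entry of a suitable kind.

A trace $Q$ can be moved between the lower and upper sides with one fresh blank. Indeed, an exchange turns the (lower, upper) traces $(Q,\emptyset)$ into $(\emptyset,Q)$, and it turns $(U,Q)$ into $(Q,U)$. To simulate a gate, we move one argument if both are on the same side, and then exchange the two. Finally, each result can be moved to whichever side we like. Thus a circuit consumes no more fresh entries than its size.

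*Randomizing the batches.* For each batch assigned to the cell, draw $T\subseteq\{0,1\}^n$ uniformly at random and simulate the circuit of Lemma 5, placing its results on the side opposite to the batch. There is enough workspace, because

$$2(n+1)\,n^32^n\le3n^42^n\le(q-1)2^n.$$

Index the batch by $u\in\{0,1\}^n$, and exchange its $u$-th member with the entry whose trace is $T_u$. The trace of this member becomes $T_u$, $U_i\cap T_u$ or $U_i\cup T_u$, depending on its kind, and its trace in this cell is never changed again. The set $T_u$ is a uniformly random subset of $U$, and $|U_i|=|U|/2$. So the new trace is uniform over at least $2^{|U|/2}$ sets.

After all cells have been treated, Lemma 2 applies with $\varepsilon=2^{-|U|/2}$. □

*Proof of Theorem 1(a).* Since $|G_f|\ge2$, we may assume that $k$ is large and absorb the remaining cases into $c$. Let $d=\lceil\log(4k^4)\rceil$, and let $n$ be the largest even integer not exceeding $k-4d$. Then $2^d\ge4n^4$ and $n\ge k-16\log k-13$.

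For each $(\sigma,z)\in\{0,1\}^{2d}\times U$, independence lets us choose a variable whose pattern begins with $(\sigma,\mathbf 1-\sigma,z)$. Identify the set $V'$ of chosen variables with $\{0,1\}^{2d}\times U$. Restricted to $V'$, the first $4d+n$ outputs are exactly the sets in Lemma 6. For $A\subseteq V'$ define

$$f'(A)=\max_{S\subseteq V\setminus V'}f(A\cup S).$$

This score is supermodular. Indeed, if $S$ and $S'$ attain the maxima for $A$ and $B$, then $S\cap S'$ and $S\cup S'$ are candidates for $A\cap B$ and $A\cup B$. Moreover $G_{f'}=\{y\cap V':y\in G_f\}$. Lemma 6 applied to $f'$ now gives

$$\log|G_f|\ \ge\ \log|G_{f'}|\ \ge\ \tfrac12\tbinom n{n/2}-O(k)\ =\ \Omega\big(2^k/k^{16.5}\big).\qquad\square$$

### 3.2 Scores of bounded treewidth

We say that $B\subseteq V$ *determines* a pattern $\pi$ if $\pi_i=\pi_j$ whenever $y_i$ and $y_j$ agree on $B$.

**Lemma 7.** *Suppose $y_1,\dots,y_k$ give rise to $\mu$ distinct patterns, and every set of at most $2\tau+2$ variables determines at most $h$ of them, where $\tau+1\le h<\mu$. If a score of treewidth at most $\tau$ accepts $y_1,\dots,y_k$, then $\log|G_f|\ge\mu/(6hk)$.*

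*Proof.* By duplicating bags, we may assume that the tree is rooted and that each node has at most two children. For each pattern, choose a variable with that pattern and put a mark on one node whose bag contains it. A node receives at most $\tau+1$ marks.

Repeatedly remove a minimal rooted subtree that has more than $h$ marks, and call it a *heavy cluster*. By minimality it has at most $2h+\tau+1\le3h$ marks. Whatever remains at the end forms one further cluster with at most $h$ marks. There are thus $M\ge\mu/(3h)$ clusters, and contracting them yields a tree.

A tree with $M\ge2$ nodes has at least $M/2+1$ nodes of degree at most 2. If $M=1$, the only cluster is heavy. In both cases, at least $\mu/(6h)$ heavy clusters have degree at most 2.

Consider one of them. Let $B$ consist of the variables that occur in bags both inside and outside the cluster, and let $A$ consist of those that occur only inside. Each variable of $B$ lies in the bag at the inner end of an edge leaving the cluster, so $|B|\le2\tau+2$. The cluster has more than $h$ marks, so some pattern marked there is not determined by $B$. Hence two of the given outputs, $y$ and $y'$, agree on $B$ and differ on $A$.

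Name them so that the cluster's terms contribute at least as much to $f(y')$ as to $f(y)$. Overwriting $y$ by $y'$ on $A$ then changes $y$ without lowering its score. Some output plays the role of $y$ for at least $\mu/(6hk)$ clusters. Their sets $A$ are disjoint, and each affects only the terms of its own cluster. So every subset of these modifications gives a different accepted output. □

*Proof of Theorem 1(b).* A set of at most $2\tau+2$ variables divides the outputs into at most $4^{\tau+1}$ classes, so it determines at most $h=2^{4^{\tau+1}}$ patterns. If $h<2^k$, apply Lemma 7 with $\mu=2^k$. Otherwise the claimed bound is below 1, and it follows from $|G_f|\ge2$. □

Theorem 1(b) becomes empty once $\tau$ reaches about $\frac12\log k$. A different choice of outputs defeats much larger treewidth.

**Proposition 8.** *Let $s=\lfloor k/(4\tau+4)\rfloor\ge1$. There are $k$ outputs such that every score of treewidth at most $\tau$ accepting them has $\log|G_f|\ge2^s/(6k)$.*

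*Proof.* Take one variable for each pattern with exactly $s$ ones, and put $b=2\tau+2$. A set $B$ of at most $b$ variables meets at most $bs\le k/2$ of the outputs. The other outputs agree on $B$, and there are more than $s$ of them. A pattern of weight $s$ that is determined by $B$ must therefore vanish on them. So Lemma 7 applies with $\mu=\binom ks$ and $h=\binom{bs}s\ge b$, and $\mu/h\ge(k/(bs))^s\ge2^s$. □

In particular, a worst-case list size polynomial in $k$ requires treewidth $\Omega(k/\log k)$.

### 3.3 A matching construction

*Proof of Theorem 1(c).* There is an ordering of $\{0,1\}^k$, a balanced Gray code, along which each coordinate changes at most $t=\lfloor2^k/k\rfloor+2$ times [7]. Arrange the variables on a path, sorted by the position of their patterns in this ordering. Give an edge weight $t+1$ if its ends have the same pattern, and weight 1 otherwise. Let $f(y)=t+\frac12-\operatorname{cut}(y)$.

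Omitting patterns from the ordering cannot increase the number of changes in a coordinate. So each $y_i$ cuts at most $t$ edges, all of weight 1, and is accepted. Conversely, an accepted output is specified by the value of the first variable and by at most $t$ of the fewer than $2^k$ edges of weight 1. Hence

$$|G_f|\le2\sum_{j\le t}\binom{2^k}j\le2\,(e2^k/t)^t\le2\,(ek)^t.\qquad\square$$

### 3.4 Dynamic programs

Parsing, chunking and secondary structure prediction are usually solved by dynamic programming. We model a *dynamic program* as an acyclic grammar with $N$ rules, each of which rewrites a state into zero, one or two states. Parallel rules are allowed, and every state has at least one derivation. The outputs are the $r$ derivation trees of the start state. A score is a constant plus the sum of arbitrary weights of the rules used, counted with multiplicity. In this section the program is fixed before the correct outputs, and only the weights are chosen after them.

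**Theorem 9.** *For every dynamic program and $2\le k\le r$, there are $k$ outputs and an integer*

$$t\ \ge\ \frac{\log r}{2\log(Nk^3)}$$

*such that any score accepting $j\ge1$ of them accepts at least $j^{\,t-1}$ outputs.*

*Proof.* A *$t$-grid* at a state $A$ is an injection $\gamma$ from $\{1,\dots,k\}^t$ into the derivations of $A$ such that the vector of rule counts of $\gamma(i_1,\dots,i_t)$ has the form $c_0+\sum_l c_l(i_l)$. The *level* of $A$ is the largest $t$ for which a $t$-grid at $A$ exists. We use three facts.

1. A state of level 0 has fewer than $k$ derivations, since $k$ derivations form a 1-grid.
2. The level of the left side of a rule is at least the sum of the levels on its right side, since we can take the product of grids. So in a derivation of a state of level $t\ge1$, the nodes of level $t$ form a path from the root. By acyclicity, no state repeats on this path.
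3. If $A$ and $B$ have the same level $t\ge1$, there are fewer than $k$ *contexts* from $A$ to $B$, meaning derivations of $A$ with one node $B$ left unexpanded. Otherwise, fill $k$ contexts with a $t$-grid at $B$. By fact 2, each resulting tree contains $B$ exactly once, so the trees are distinct and form a $(t+1)$-grid at $A$.

Put $D=Nk^3$. We show by induction that a state of level $t\ge1$ has at most $D^{2t-1}$ derivations. A derivation is specified by the rule at the last node of level $t$, the context above that node, and the derivations of that node's children. The first two choices offer at most $Nk$ possibilities.

The children have levels below $t$ that sum to at most $t$. If none, one or two of these levels are positive, the children offer at most $k^2$, $kD^{2t-3}$ or $D^{2t-2}$ possibilities, respectively. In each case the total is at most $Nk\cdot k^2D^{2t-2}=D^{2t-1}$.

Since $r\ge k$, the start state has level $t\ge1$, and $r\le D^{2t}$. Let $\gamma$ be a $t$-grid there, and take the outputs $\gamma(i,\dots,i)$. Suppose $f$ accepts those with $i\in J$, where $|J|=j$, and identify $J$ with $\mathbb Z_j$. The diagonal of $\mathbb Z_j^t$ has $j^{t-1}$ cosets. Each coset uses every value once in every coordinate, so it has the same positive total score as the diagonal. Each coset therefore contains an accepted output. □

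For $k\le N$, full recall thus costs at least $r^{\log k/(8\log N)}/k$ outputs. The exponent is best possible up to a constant. Consider sequences of length $t$ over $q\ge\max(t,k)$ symbols with unary scores, so that $N=tq\le q^2$ and $r=q^t$. Given $k$ sequences, penalize at each position the symbols that none of them uses there. This accepts at most $k^t\le r^{2\log k/\log N}$ outputs.

### 3.5 Scores without a tractability constraint

For comparison, let $\mathcal F_p$ contain all scores with factors of order at most $p$, that is, all polynomials of degree at most $p$ on $\{0,1\}^V$. Here the list size follows from known tools.

**Proposition 10.** *For fixed $p\ge2$ we have $\log L_{\mathcal F_p}(k)=\Theta(k^{1/\lfloor p/2\rfloor})$. Moreover $L_{\mathcal F_2}(k)<2^k$.*

*Proof.* Put $\ell=\lfloor p/2\rfloor$. Let $g_1,g_2,\dots$ be a basis of the multilinear polynomials of degree at most $\ell$ that vanish on $Y$, and let $Z\subseteq\{0,1\}^V$ be their common zero set. For small $\delta>0$, the score $\delta-\sum_i g_i^2$ accepts exactly $Z$.

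The matrix of monomials of degree at most $\ell$ evaluated on $Z$ has the same kernel as the one for $Y$, so its rank is at most $k$. On the other hand, if $|Z|\ge2^t$ for an integer $t$, this matrix has rank at least $\sum_{i\le\ell}\binom ti$ over $\mathbb F_2$ [8], and hence over $\mathbb R$. Both upper bounds follow.

For the lower bound, there is a distribution on $\{0,1\}^m$ with support size $O_p(m^\ell)$ under which any $p$ coordinates are uniform [9]. Take $Y$ to be its support, with $m=\Omega_p(k^{1/\ell})$. A score of degree at most $p$ that accepts $Y$ has positive mean on the whole cube. A nonconstant polynomial of degree at most $p$ exceeds its mean on at least an $e^{-2p}/4$ fraction of the cube [10, Theorem 9.24]. So $|G_f|\ge2^me^{-2p}/4$. □

## 4 Related Work

Earlier work on the expressiveness of thresholded scores mostly asks when label sets can be represented exactly. Grivas et al. [11] study label sets that low-rank output layers cannot predict. Weller et al. [12] and Bangachev et al. [13] study the dimension and margin needed to realize all $k$-subsets of $r$ labels. The latter show that dimension $\Theta(k\log(r/k))$ is necessary and sufficient for margins of the optimal order. These results allow an arbitrary embedding of each label, and they show that dimension alone is no obstacle, even for exponentially many labels. Our bounds come instead from the structure that is used to search the label set.

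For graphical models, Kahle [14] shows that with all interactions of order $p$, any set of fewer than $2^p$ outputs spans a face of the marginal polytope, and that this threshold is sharp. In our terms, $L_{\mathcal F_p}(k)=k$ for $k<2^p$. Proposition 10 gives the growth beyond that range.

That $K$-best lists fill up with near-duplicates is a familiar observation, which motivated diverse $M$-best prediction [15] and multiple choice learning [16]. We are not aware of an earlier lower bound of the kind in Theorem 1. Recombining solutions across a separator, as in Sections 3.2 and 3.4, is a classical idea from pumping lemmas and monotone circuit lower bounds [17].

### 4.1 Submodular complexity measures

The closest antecedent of Theorem 1(a) is a theorem of Razborov [3]. It states that a nonnegative submodular function $g$ on the subsets of $\{0,1\}^n$ that is at most 1 on the $2n$ half-cubes is $O(n)$ everywhere. Potechin [4] gave a related amortized construction of branching programs. Robere and Zuiddam [5] showed that submodular complexity measures are dual to amortized comparator circuits. Lemma 5 uses these ideas, together with Berkowitz's simulation of negation on a slice [6].

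These results lose a factor of order $n$, because the circuits produce unused entries along with their results. They therefore do not count the sets with $g\le1$, which is what prediction by thresholding requires. The new ingredient is the arrangement in Lemmas 3 and 6, where an entry that serves as workspace in most cells receives a result in one.

## 5 Consequences for MLSP

**Recall.** Let the correct outputs be independent, and let the score be supermodular or of fixed treewidth. Theorem 1 applies to whichever correct outputs are accepted. So a prediction of size $K$ contains at most $(1+o(1))\log\log K$ of them. The same holds for a $K$-best list that includes all ties with its last element, since such a list has the form (1) after a change of bias. This limits the proposal in [1] to predict by $K$-best search with $K$ set by the number of desired outputs.

**Random outputs.** Independence does not require an adversary. On $m$ variables, $k$ uniformly random outputs fail to be independent with probability at most $2^ke^{-m/2^k}$. For $k=\lfloor\log(m/\ln m)\rfloor$ this is at most $1/\ln m$. So, with high probability, accepting fewer than $\log m$ random outputs forces either model family to accept $2^{m/(\log m)^{O(1)}}$.

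**Several scores.** One might predict the union of the sets accepted by $M$ scores from either family. To cover $k$ independent outputs, one of the scores must accept at least $k/M$ of them. A prediction of size polynomial in $k$ therefore needs

$$M\ge(1-o(1))\,k/\log\log k.$$

This is attained by applying Theorem 1(c) to groups of $\lfloor\log\log k\rfloor$ outputs.

**Grammars.** Consider a dynamic program with $m^{O(1)}$ rules and $2^{\Omega(m)}$ outputs, such as a parser for sentences of length $m$. By Theorem 9, it has two outputs that cannot both be accepted without accepting $2^{\Omega(m/\log m)}$ others. Refining the states may change which pair this is, but no refinement of polynomial size removes all such pairs.

## 6 Summary and Discussion

We have bounded the number of outputs that a thresholded score must accept in order to find $k$ correct ones. It is singly exponential for unrestricted pairwise models, and doubly exponential for supermodular models and models of fixed treewidth. To leading order in the top exponent, supermodular factors of arbitrary order do no better than a Potts chain. A general method for sparse multi-label structured prediction must therefore change the prediction rule or leave these model families.

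Our results do not cover every score with an efficient search procedure. They also do not conflict with the experiments in [1], whose output sets have polynomial size. For supermodular scores, $\log L_{\mathcal F}(k)$ lies between $\Omega(2^k/k^{17})$ and $O(2^k\log k/k)$, and the exact polynomial factor remains open.
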